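\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\mdot}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sph}[1]{\mathcal{S}_{#1}}

\title{The Cap-Ball-Duality for Arbitrary Norms:\\ A Complete Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Cap-Ball-Duality states that a single embedding of $\R^d$ into a sphere turns all Euclidean balls into hyperspherical caps.
We determine all norms, and more generally all convex bodies, for which such an embedding into a finite-dimensional sphere exists.
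For $d\ge2$, it exists if and only if the open unit ball is a polytope or the positivity set of one polynomial.
In both cases we give explicit continuous embeddings.
In all other cases we exclude every map, continuous or not.
We also determine when boundaries of balls can be matched with boundaries of caps.
For the $\ell_p$-norm, a duality exists exactly if $p=1$, $p=\infty$, or $p$ is a reduced fraction with even numerator.
For even integers $p$, we show that the least possible number of features is $d(p-1)+2$.
\end{abstract}

\section{Introduction}
An algorithm built on separating hyperplanes can be used with balls once the data is embedded such that balls become hyperspherical caps.
\citet{TS24} gave explicit formulae for this in the Euclidean case.
Their main theorem, the Cap-Ball-Duality, uses the stereographic projection, and a variant covers ellipsoids with one short axis.
Many applications measure distances in other norms, which raises the question for which shapes of balls such a duality exists.

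One sufficient condition is classical.
Ranges given by a single polynomial inequality become half-spaces when monomials are used as features \citep{YY85,AM94}.
Obstructions have mostly been studied through the sign rank of finite matrices \citep{BES02,F02}.
Recently, \citet{BJ26} showed that intersections of two arbitrary half-spaces in $\R^d$ require $2^{\Omega(d)}$ features.
These bounds do not decide whether finitely many features suffice for a fixed norm.
The closest rigidity result we know is due to \citet{T12}, who studied sufficiently smooth maps that send lines of the plane into hyperplanes and proved rationality under nondegeneracy assumptions.
In our problem, neither the map nor the boundary of the ball is assumed to be smooth.
To our knowledge, no classification of the admissible shapes was known, even among the $\ell_p$-balls.

We give this classification for all convex bodies in all dimensions $d\ge2$.
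Besides the polynomial bodies, there is exactly one further family, the polytopes, which we embed with the help of a fractal curve.
The main work is to show that no other body is possible.
We then decide the question for every $\ell_p$-norm and find the optimal number of features for even $p$.

\section{Hyperspherical Embeddings and Linearizations}
Throughout, $d\ge2$ and $K\subset\R^d$ is nonempty, bounded, open and convex.
We call $K$ a polytope if its closure $\overline K$ is one.
For $g=(c,r)$ in $G:=\R^d\times\R_{>0}$ we write $gu:=c+ru$, so that $gK$ is the \emph{$K$-ball} with center $c$ and radius $r$.
The unit sphere in $\R^{N+1}$ is $\sph N$, and its open caps are $C(w,b)=\{y\in\sph N\mid\mdot yw>b\}$ for $w\in\sph N$ and $b\in(-1,1)$.

\begin{definition}[Duality]
A \emph{duality} for $K$ is a map $S\colon\R^d\to\sph N$, for some finite $N$, such that every $K$-ball is the preimage of an open cap.
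It is \emph{strict} if the caps can be chosen such that, in addition, the boundary of each ball is the preimage of the boundary of its cap.
\end{definition}

The image of a ball is thus the part of a cap that lies in $S(\R^d)$.
In this language, \citet{TS24} show that $S(x)=(2sx,\,s^2-\norm x^2)/(s^2+\norm x^2)$ is a strict duality for the Euclidean ball for every $s>0$.
It is convenient to drop the normalization.

\begin{definition}[Linearization]
A \emph{linearization} of $K$ with $n$ features is a pair of maps $\Phi\colon\R^d\to\R^n$ and $\Psi\colon G\to\R^n$ with
\[
\mdot{\Phi(x)}{\Psi(g)}>0\iff x\in gK .
\]
It is \emph{strict} if the product vanishes exactly for $x\in g\,\partial K$.
\end{definition}

A duality yields the linearization $\Phi=(S,1)$, $\Psi=(w,-b)$ with $N+2$ features.
Conversely, $\Phi$ and $\Psi$ never vanish, so a linearization yields the duality $S=\Phi/\norm\Phi$ into $\sph{n-1}$, with hemispheres as caps.
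Both translations preserve strictness.
The $K$-balls form a base of the topology of $\R^d$, so a continuous duality is a homeomorphism onto its image.

\section{Embedded Hyperspherical Caps and Norm Balls}
To treat polytopes, we need a curve whose squared chord lengths are comparable to $|t-s|$.
Such curves are due to \citet{K81} and \citet{A83}.
For an explicit version of their construction, define the continuous map $\gamma\colon\R\to\mathbb C^6=\R^{12}$ by
\[
\gamma_j(t):=\sum_{k\in j+6\mathbb Z}2^{-k/2}\bigl(e^{\mathrm i2^kt}-1\bigr),\qquad j=0,\ldots,5 .
\]
Let $\delta=|t-s|>0$ and choose $k_0$ with $2\le2^{k_0}\delta<4$.
Between $s$ and $t$, the $k$-th term changes by $2^{1-k/2}|\sin(2^{k-1}\delta)|\le2^{-k/2}\min(2,2^k\delta)$.
In units of $2^{-k_0/2}$, the change of the term $k_0$ is at least $2\sin1$, the other changes in its residue class sum to at most $6/7$, and all changes sum to at most $16.5$.
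Hence
\begin{equation}\label{eq:snow}
1.44\,|t-s|\le9\norm{\gamma(t)-\gamma(s)}^2\le1296\,|t-s| .
\end{equation}

\begin{theorem}[Cap-Ball-Duality for Convex Bodies]\label{thm:main}
The following are equivalent.
\begin{enumerate}
\item[(i)] $K$ has a duality.
\item[(ii)] $K$ has a continuous duality.
\item[(iii)] $K$ is a polytope, or $K=\{x\in\R^d\mid P(x)>0\}$ for a real polynomial $P$.
\end{enumerate}
If these hold and $K$ is not a polytope, then $P$ can be chosen irreducible.
Moreover, $K$ has a strict duality if and only if $K=\{P>0\}$ and $\partial K=\{P=0\}$ for a real polynomial $P$.
No polytope has a strict duality.
\end{theorem}
\begin{proof}
Clearly (ii) implies (i). We show that (iii) implies (ii).
If $K=\{P>0\}$, expanding $P((x-c)/r)$ in monomials of $x$ gives the classical linearization.
It is strict if $\partial K=\{P=0\}$.

If $K=\{x\mid\mdot{w_i}x<b_i,\ i=1,\ldots,m\}$, put
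\[
s_i:=\mdot{w_i}x,\quad t_i:=\mdot{w_i}c+rb_i,\quad\delta_i:=t_i-s_i,\quad A_i:=9\norm{\gamma(t_i)-\gamma(s_i)}^2 .
\]
Then $x\in gK$ if and only if all $\delta_i>0$.
We combine these conditions by the rational function technique of \citet{BRS95}.
Choose an integer $k\ge1$ with $m(1295/1297)^k<1$ and consider
\begin{equation}\label{eq:polytope}
\prod_{i=1}^m(A_i+\delta_i)^k-\sum_{i=1}^m(A_i-\delta_i)^k\prod_{j\ne i}(A_j+\delta_j)^k .
\end{equation}
This is a polynomial in the $s_i,\gamma(s_i),t_i,\gamma(t_i)$, so it equals $\mdot{\Phi(x)}{\Psi(g)}$ with $\Phi$ continuous.
It vanishes if some $\delta_i=0$.
Otherwise it has the sign of $1-\sum_i\rho_i^k$, where $\rho_i=(A_i-\delta_i)/(A_i+\delta_i)$.
By \eqref{eq:snow}, $0<\rho_i\le1295/1297$ if $\delta_i>0$, and $\rho_i>1$ if $\delta_i<0$.
So \eqref{eq:polytope} is positive exactly on $gK$.

For the converse statements, we use that $\Phi(x)\perp\Psi(g)$ for typical boundary points $x$ of $gK$.
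A finite configuration of points and balls turns these relations into a functional equation whose solutions are smooth.
Very small balls then force $\partial K$ to be algebraic.
Finally, the product changes sign along the whole regular part of any curved algebraic component of $\partial K$.
The Appendix carries out these steps in full.
\end{proof}

\section{Embedded Hyperspherical Caps and $\ell_p$-Balls}
For the balls $K_p=\{x\in\R^d\mid\norm x_p<1\}$, the criterion becomes a condition on the arithmetic of $p$.

\begin{corollary}[Cap-$\ell_p$-Ball-Duality]\label{cor:lp}
Let $1\le p\le\infty$.
Then $K_p$ has a duality if and only if $p\in\{1,\infty\}$ or $p=a/q$ in lowest terms with $a$ even.
It has a strict duality if and only if $p$ is an even integer, or $d=2$ and $3p$ is an even integer.
\end{corollary}
\begin{proof}
The balls $K_1$ and $K_\infty$ are polytopes.
For $a$ even and $q$ odd, let
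\begin{equation}\label{eq:lp}
P_p(x):=\prod_{\omega_1^q=\cdots=\omega_d^q=1}\Bigl(1-\sum_{i=1}^d\omega_i|x_i|^p\Bigr),
\end{equation}
where the $\omega_i$ are complex.
As a polynomial in the variables $|x_i|^p$, this is invariant under multiplying any variable by a $q$-th root of unity.
It is therefore a polynomial in the $|x_i|^{pq}=x_i^a$.
The factors other than $1-\sum_i|x_i|^p$ come in conjugate pairs, and by the triangle inequality none vanishes on $K_p$.
Thus $K_p=\{P_p>0\}$.
Necessity and the strict case are proved in the Appendix.
\end{proof}

For example, the planar $\ell_{4/3}$-ball is given by $(1-x_1^4-x_2^4)^3>27x_1^4x_2^4$, whereas the $\ell_3$-ball and the $\ell_{3/2}$-ball have no duality.

\section{Choice of Dimension}
When a duality exists, one would like to use few features.
Minimizing the number of terms in the expansion of a given polynomial is a matter of linear algebra.
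A different polynomial or a nonpolynomial map might do better, though.
For even $p$, the proof of Theorem~\ref{thm:main} lets us exclude this.

\begin{theorem}[Optimal Number of Features]\label{thm:dim}
For an even integer $p\ge2$, the least number of features in a linearization of $K_p$ is $d(p-1)+2$.
In particular, the least $N$ for which a duality into $\sph N$ exists is $d(p-1)$ or $d(p-1)+1$.
\end{theorem}
\begin{proof}
The function $r^p-\sum_i(x_i-c_i)^p$ is a linear combination of $1$, $\sum_ix_i^p$, and the $x_i^k$ with $1\le k<p$.
The matching lower bound is proved in the Appendix.
\end{proof}

\section{Consequences for Machine Learning}
By \eqref{eq:polytope}, Manhattan and Chebyshev range queries of all centers and radii can be expressed exactly as cap queries, under an embedding that does not depend on the data.
The number of features in this construction is very large, and we make no claim of efficiency.
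For $\ell_3$ range queries, no such embedding exists.
The same holds for the elastic net ball $\norm x_1+\norm x_2^2<1$, since no irreducible polynomial vanishes on open pieces of two different spheres.
These obstructions concern exact embeddings of all of $\R^d$.
They do not restrict embeddings that are approximate or fitted to a finite dataset.

\section{Conclusion}
We have extended the Cap-Ball-Duality to every convex body for which it can hold, namely the polytopes and the bodies defined by one polynomial inequality.
Allowing discontinuous maps adds no further bodies.
The optimal number of features remains open for polytopes and for general polynomial bodies.

\clearpage
\appendix
\section{Appendix}
We write $\Sigma:=\partial K$. Open sets are nonempty, and smooth means $C^\infty$.
A statement holds \emph{generically} if it holds outside a meager set.
We use two standard facts \citep[8.38 and 8.41]{K95}.
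First, a Borel map is continuous when restricted to a suitable comeager set.
In particular, a Borel map with finitely many values is generically constant on some open subset.
Second, by the Kuratowski--Ulam theorem, a Borel subset of a product is comeager if and only if its generic section is.
In particular, generic Borel statements pass back and forth along surjective linear maps.

A \emph{field} $E$ assigns a subspace of $\R^n$ to each point of an open set, such that the orthogonal projection matrix $\pi_E$ is Borel.
It is a \emph{bundle} if $\pi_E$ is smooth of constant rank, and a \emph{rational} bundle if $\pi_E$ is also a rational function.
We use two elementary observations.
\begin{enumerate}
\item[(P)] Near a given tuple of vectors, the projection onto their span is a fixed rational function of the vectors, without poles, as long as the dimension of the span is unchanged.
Indeed, it is $A(A^TA)^{-1}A^T$, where the columns of $A$ are a fixed selection of the vectors that forms a basis.
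\item[(D)] An irreducible real polynomial $P$ divides every polynomial $Q$ that vanishes on a relatively open set of \emph{regular} zeros of $P$, i.e., real zeros with $\nabla P\ne0$.
Indeed, if $\partial_dP\ne0$, say, these zeros are locally a graph over an open subset of $\R^{d-1}$.
If $P$ and $Q$ were coprime, their ideal would contain a nonzero polynomial in $x_1,\ldots,x_{d-1}$, which would vanish on that subset.
\end{enumerate}

\subsection{Preparations}
\begin{lemma}[Borel Features]\label{lem:borel}
If $K$ has a linearization with $n$ features, there are Borel maps $\Phi\colon\R^d\to\R^n$, $\Psi\colon G\to\R^n$ and a comeager set $X\subseteq\R^d$ with $\Phi|_X$ continuous, such that $\mdot{\Phi(x)}{\Psi(g)}$ is positive for $x\in gK$, zero for $x\in X\cap g\Sigma$, and nonpositive for $x\notin g\overline K$.
If the linearization is strict, the product is negative for $x\notin g\overline K$.
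\end{lemma}
\begin{proof}
Scale the vectors of the given linearization to unit length.
Let $C(x)$ and $D(g)$ be the fibers of the closures of the graphs of the two maps.
They are compact and contain the original vectors.
Both $x\in gK$ and $x\notin g\overline K$ are open conditions on $(x,g)$.
So all products of vectors in $C(x)$ and $D(g)$ are nonnegative in the first case and nonpositive in the second.

For open $O$, the set $\{x\mid C(x)\cap O\ne\emptyset\}$ is $\sigma$-compact, hence Borel.
The Kuratowski--Ryll-Nardzewski theorem \citep[12.13]{K95} therefore gives Borel maps $\phi_1,\phi_2,\ldots$ whose values at $x$ form a dense subset of $C(x)$.
Choose $\psi_1,\psi_2,\ldots$ likewise for $D$, and put $\Phi=\sum_i2^{-i}\phi_i$ and $\Psi=\sum_j2^{-j}\psi_j$.
For $x\notin g\Sigma$, all terms $\mdot{\phi_i(x)}{\psi_j(g)}$ have the required weak sign, and by density some term is nonzero if the original product is.
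Finally, choose a comeager $X$ with $\Phi|_X$ continuous.
A point of $X\cap g\Sigma$ is a limit of points of $X$ both in $gK$ and outside $g\overline K$, so the product vanishes there.
\end{proof}

The features themselves need not be smooth.
We work instead with the smallest bundle that contains them.

\begin{lemma}[Hulls]\label{lem:hull}
Let $\Phi$ be a Borel map from an open set to $\R^n$.
On some open subset $U$ there are smooth, pointwise independent vector functions $v_1,\ldots,v_s$ such that $\Phi=\sum_ja_jv_j$ generically, where the $a_j$ are the coefficients of the orthogonal projection of $\Phi$ onto $E:=\operatorname{span}(v_1,\ldots,v_s)$, and such that on every open $U'\subseteq U$:
\begin{enumerate}
\item[(a)] if $\sum_ja_jb_j=0$ generically for smooth functions $b_j$, then all $b_j$ vanish;
\item[(b)] every bundle $E'$ that generically contains $\Phi$ contains $E$.
\end{enumerate}
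The same holds with polynomials $v_j,b_j$ and rational bundles $E'$.
\end{lemma}
We call $E$ a \emph{smooth hull} or a \emph{polynomial hull} of $\Phi$, respectively.
\begin{proof}
Choose $U$ and the $v_j$ with $s$ minimal.
If (a) fails, say $b_1\ne0$ on an open set, then generically $\Phi=\sum_{j\ge2}(a_j/b_1)(b_1v_j-b_jv_1)$ there, contradicting minimality.
For (b), apply (a) to the coordinates of $\sum_ja_j(I-\pi_{E'})v_j=0$, clearing denominators in the rational case.
\end{proof}

\begin{lemma}[Osculating Spaces]\label{lem:osc}
Let $A(y,w)$ be a smooth matrix function with $n$ rows on an open set.
Let $W_k(y,w)$ be the span of the columns of its $w$-derivatives of orders $0,\ldots,k$.
On some open box, $W_n$ is a bundle that does not depend on $w$.
\end{lemma}
\begin{proof}
Rank is lower semicontinuous, so $W_0,\ldots,W_{n+1}$ have constant dimensions on some box.
There $W_k=W_{k+1}$ for some $k\le n$.
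The $w$-derivatives of a frame of $W_k$ then lie in $W_k$.
So $W_k$ does not depend on $w$, and $W_n=W_k$.
\end{proof}

The next lemma belongs to the regularity theory of \citet{J05} and follows his scheme of passing from the Baire property through continuity to smoothness.
We prove the local form that we need.

\begin{lemma}[Regularity]\label{lem:reg}
Let $f$ be a vector function near $0\in\R^d$ whose restriction to a comeager set $Y\ni0$ is continuous.
Let $B_1,\ldots,B_J\colon\R^m\to\R^d$ be linear and surjective, and let $R$ be smooth near $(f(0),\ldots,f(0))$.
Suppose that for generic small $(y,t)$
\begin{equation}\label{eq:fe}
f(y)=R\bigl(f(y+B_1t),\ldots,f(y+B_Jt)\bigr).
\end{equation}
Then, near $0$, $f$ agrees on $Y$ with a smooth function.
\end{lemma}
\begin{proof}
\emph{Continuity.}
By density, \eqref{eq:fe} holds for all small $(y,t)$ for which $y$ and all $y+B_it$ lie in $Y$.
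Let $y$ be small and $y_k\to y$ with $y_k\in Y$.
For generic small $t$, all $y+B_it$ and $y_k+B_it$ lie in $Y$, so $f(y_k)$ converges.
Hence $f|_Y$ has a continuous extension near $0$.
We call it $f$ again. It satisfies \eqref{eq:fe} for all small $(y,t)$.

\emph{Lipschitz continuity.}
Near $(f(0),\ldots,f(0))$, the map $R$ is an affine map plus a remainder that is $\frac14$-Lipschitz with respect to the maximum of the norms of its $J$ arguments.
Choose $\rho>0$ such that this applies to all values of $f$ on $\norm y\le4\rho$, and such that \eqref{eq:fe} holds for $\norm y\le3\rho$ and $\norm t\le\rho$.
Let $\chi$ be a smooth probability density supported where $\norm t\le1$ and all $\norm{B_it}\le1$, and put $\chi_\delta(t)=\delta^{-m}\chi(t/\delta)$ for $\delta\le\rho$.
If $B_i^+$ is a right inverse of $B_i$, then
\[
\int f(y+B_it)\chi_\delta(t)\,dt=\int f(B_it)\chi_\delta(t-B_i^+y)\,dt
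\]
has Lipschitz constant $O(1/\delta)$ on $\norm y\le3\rho$.
Fix $\norm h\le\rho$ and put $\omega(\sigma)=\sup_{\norm y\le\sigma}\norm{f(y+h)-f(y)}$.
Averaging \eqref{eq:fe} against $\chi_\delta$ gives
\[
\omega(\sigma)\le C\norm h/\delta+\tfrac14\,\omega(\sigma+\delta)\qquad\text{for }\sigma+\delta\le2\rho,
\]
with $C$ independent of $h,\sigma,\delta$.
Iterate from $\sigma=\rho$ with $\delta=\rho/2,\rho/4,\ldots$.
As $\omega(2\rho)$ is finite, we get $\omega(\rho)\le4C\norm h/\rho$.

\emph{Smoothness.}
Suppose $f\in W^{k,\infty}$ on a ball of radius $\sigma\le\rho$, with $k\ge1$, and let $\partial$ be a derivative of order $k$.
Differentiate the averaged equation on the ball of radius $\sigma-\delta$.
Up to Lipschitz terms that involve only lower derivatives, $\partial f(y)$ equals
\[
\sum_i\int A_i(y,t)\,\partial f(y+B_it)\,\chi_\delta(t)\,dt,
\]
where $A_i$, the derivative of $R$ in its $i$-th argument along \eqref{eq:fe}, is Lipschitz.
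The substitution $t\mapsto t-B_i^+y$ shows that each integral is Lipschitz in $y$.
So $f\in W^{k+1,\infty}$ on the smaller ball.
Since $\delta$ is arbitrary, $f$ is smooth on $\norm y<\rho$.
\end{proof}

\subsection{A Finite Configuration of Points and Balls}
Call sets $T_1,\ldots,T_m\subset\R^d$ of $m$ points each \emph{independent} if any $d$ or fewer nonzero differences $u-u'$, each formed within a different set $T_l$, are linearly independent.
Such sets can be built point by point, because each new point only has to avoid finitely many hyperplanes.

We define a bipartite graph.
Its \emph{point vertices} are the tuples $\alpha\in T_1\times\cdots\times T_m$.
Its \emph{ball vertices} are the pairs $\beta=(l,(\alpha_k)_{k\ne l})$, and we call $l$ the index of $\beta$.
Each $\beta$ is joined to the $m$ tuples that extend $(\alpha_k)_{k\ne l}$.
There are $m^m$ vertices of each kind.
For $\theta=(z,r_1,\ldots,r_m)\in\R^d\times\R_{>0}^m$, the vertices have the \emph{positions}
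\[
x_\alpha=z+\sum_kr_k\alpha_k\in\R^d,\qquad g_\beta=\Bigl(z+\sum_{k\ne l}r_k\alpha_k,\ r_l\Bigr)\in G .
\]
These are surjective linear functions of $\theta$, and $x_\alpha=g_\beta\alpha_l$ along each edge.

\begin{lemma}[Smoothing]\label{lem:config}
Let $T_1,\ldots,T_m$ be independent with $m>2dn$.
Let $\Phi,\Psi$ be Borel maps to $\R^n$ with $\Phi(x_\alpha)\perp\Psi(g_\beta)$ along every edge, for generic $\theta$ in an open set $\Theta$.
Then there are $g_0\in\bigcup_\beta g_\beta(\Theta)$, a subset $T'$ of some $T_l$ with $|T'|\ge m-2dn$, a bundle $F'$ near $g_0$ that generically contains $\Psi$, and bundles $E'_u$ near $g_0u$ that generically contain $\Phi$, such that
\[
E'_u(gu)\perp F'(g)\qquad\text{for all $u\in T'$ and all $g$ near $g_0$.}
\]
\end{lemma}
\begin{proof}
We give each vertex $\nu$ a field $E_\nu$ that is a function of its position only.
Initially it is the span of $\Phi$ or $\Psi$.
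We will enlarge the fields, delete edges and shrink $\Theta$, keeping the fields generically orthogonal along the remaining edges.
Before each step, shrink $\Theta$ so that every sum of the current fields has generically constant dimension.

Suppose that, after deleting some batch of at most $d$ edges at $\nu$ (possibly none), the fields of the remaining neighbors span a proper subspace of $E_\nu^\perp$.
Delete this batch, and keep deleting batches of at most $d$ edges at $\nu$ as long as some batch lowers the dimension of the span.
Let $Y$ be the final span, and replace $E_\nu$ by $Y^\perp$.

We check that $Y$ is generically a function of the position of $\nu$.
For a ball vertex this is clear, since $g_\beta$ determines the positions of its neighbors.
For a point vertex $\alpha$, use $(x_\alpha,r_1,\ldots,r_m)$ as coordinates and shrink $\Theta$ to a box.
The neighbor of index $l$ has position $(x_\alpha-r_l\alpha_l,r_l)$, and it is the only neighbor that depends on $r_l$.
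Omitting it generically does not change $Y$.
Changing one coordinate at a time gives $Y(x,r)=Y(x,r')$ for generic $(x,r,r')$, and fixing a generic $r'$ proves the claim.

Each step raises $\dim E_\nu$ by at least the number of batches.
So the process stops, having deleted at most $2m^mdn$ edges.
At the end, for every vertex $\nu$ and generic $\theta$,
\begin{equation}\label{eq:robust}
\text{the neighbors of $\nu$ span $E_\nu^\perp$, even if any $d$ or fewer are omitted.}
\end{equation}

Write $\pi_\nu$ for $\pi_{E_\nu}$, and fix for each $\nu$ a comeager set of positions on which $\pi_\nu$ is continuous.
Choose $\theta_0\in\Theta$ such that all positions lie in these sets and all the above generic statements hold.
By (P) and \eqref{eq:robust}, for generic $\theta$ near $\theta_0$, each $\pi_\nu$ is a fixed smooth function of the projections at its neighbors, of which any $d$ may be omitted.

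Start at a point vertex $\alpha$ and substitute these relations into each other $2d$ times.
At a ball vertex, omit the point vertex we came from.
At a point vertex, omit the ball vertices whose index has already occurred on the path.
This expresses $\pi_\alpha$ as a smooth function of projections $\pi_{\alpha'}$, where $\alpha'$ differs from $\alpha$ in exactly $d$ coordinates.
With $y=x_\alpha(\theta)-x_\alpha(\theta_0)$ and $t_l=r_l(\theta)-r_l(\theta_0)$, we have
\[
x_{\alpha'}(\theta)-x_{\alpha'}(\theta_0)=y+\sum_lt_l(\alpha'_l-\alpha_l).
\]
By independence, the sum is a surjective function of $t$.
So $f(y):=\bigl(\pi_\alpha(x_\alpha(\theta_0)+y)\bigr)_\alpha$ satisfies the hypotheses of Lemma~\ref{lem:reg}.
Hence every $E_\alpha$ agrees generically with a bundle near $x_\alpha(\theta_0)$.
The same follows for every $E_\beta$, since $\pi_\beta$ is a smooth function of its neighbors.
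By continuity, these bundles are orthogonal everywhere along the remaining edges.
Finally, some ball vertex $\beta$ has lost at most $2dn$ edges.
Take $g_0=g_\beta(\theta_0)$ and the bundles at $\beta$ and at its remaining neighbors.
\end{proof}

\subsection{Algebraicity and Rationality}
\begin{lemma}[Algebraic Boundary]\label{lem:alg}
If $K$ has a linearization, then some nonzero polynomial vanishes on $\Sigma$.
\end{lemma}
\begin{proof}
Suppose not. Take $\Phi,\Psi$ from Lemma~\ref{lem:borel}, and put $D=\binom{n+d}d$ and $m=2dn+D$.
Choose independent sets $T_1,\ldots,T_m\subset\Sigma$ such that any $D$ or fewer points of one $T_l$ impose independent conditions on polynomials of degree at most $n$.
This is possible, because each new point only has to avoid finitely many algebraic hypersurfaces.

Let $E$ be a smooth hull of $\Phi$ on $U$.
By Lemma~\ref{lem:osc}, after shrinking $U$, the columns of the derivatives of $\pi_E$ of order at most $n$ span a fixed subspace $W$ at every point.
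Fix $x_0\in U$ and a small $\varepsilon>0$, and apply Lemma~\ref{lem:config} with $\Theta=\{\norm{z-x_0}<\varepsilon,\ 0<r_l<\varepsilon\}$.
By Lemma~\ref{lem:hull}(b), $E\subseteq E'_u$.
So a generic $g=(c,r)$ near $g_0$ satisfies $\norm{c-x_0}+r=O(\varepsilon)$ and $\Psi(g)\perp E(gu)$ for all $u\in T'$, where $|T'|\ge D$.

The vector $\Psi(g)$ is not orthogonal to $W$, because $\Phi(x)\in W$ for generic $x\in gK\subset U$.
Let $\psi$ be its normalized projection onto $W$.
Then $\eta(y):=\pi_E(c+ry)\psi$ vanishes on $T'$.
The derivatives of $\pi_E$ are symmetric matrices.
By the choice of $W$ and compactness, the derivatives of $\pi_E\psi$ of order at most $n$ at $c$ are thus jointly bounded away from zero, uniformly for unit $\psi\in W$ and $c$ near $x_0$.
So the Taylor polynomial $\tau$ of $\eta$ of degree $n$ at $0$ has coefficient norm at least $C_1r^n$.
By the choice of the $T_l$, it follows that $\max_{T'}\norm\tau\ge C_2r^n$.
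Here $C_1,C_2>0$ do not depend on $\varepsilon$, as there are only finitely many possible sets $T'$.
But Taylor's theorem and $\eta|_{T'}=0$ give $\max_{T'}\norm\tau=O(r^{n+1})$.
This is a contradiction for small $\varepsilon$.
\end{proof}

The last step of the next proof adapts the method of \citet{T12}, in which derivatives give rationality along lines and interpolation then gives rationality.

\begin{lemma}[Rationality]\label{lem:rat}
Let $M\subset\R^d$ be a smooth hypersurface with no open part in a hyperplane, and let $\cG\subseteq G$ be open.
Let $\Phi,\Psi$ be Borel maps to $\R^n$ with $\Phi(gu)\perp\Psi(g)$ for generic $(g,u)\in\cG\times M$.
After shrinking $\cG$ and $M$ to open subsets, there is a rational bundle $E$ on $\cG M$ that generically contains $\Phi$, such that $E(gu)\perp\Psi(g)$ for generic $g\in\cG$ and all $u\in M$.
\end{lemma}
\begin{proof}
\emph{Orthogonal hulls.}
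After shrinking, $\Phi$ has a smooth hull $E$ on $\cG M$, and $\Psi$ has a smooth hull $F$ on $\cG$.
We claim that
\begin{equation}\label{eq:orth}
E(gu)\perp F(g)\qquad\text{for all }(g,u)\in\cG\times M .
\end{equation}
Otherwise this fails throughout a neighborhood $\cG_1\times M_1$ of some $((\bar c,\bar r),\bar u)$.
For generic $u\in M_1$, we have $\Phi(gu)\perp\Psi(g)$ for generic $g$.
Hyperplanes are nowhere dense in $M$, so we can build independent sets $T_1,\ldots,T_m$ with $m=2dn+1$ from such points, arbitrarily close to $\bar u$.
Then all $g_\beta$ lie in $\cG_1$ for $\theta$ near $(\bar c-(m-1)\bar r\bar u,\bar r,\ldots,\bar r)$.
Lemmas~\ref{lem:config} and~\ref{lem:hull}(b) now give $E(g_0u)\perp F(g_0)$ for some $(g_0,u)\in\cG_1\times M_1$, a contradiction.

\emph{Each bundle determines the other.}
Shrink $\cG$ and $M$ and enlarge the bundles $E$ and $F$, subject to \eqref{eq:orth}, so that $\dim E+\dim F$ is maximal.
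Apply Lemma~\ref{lem:osc} to $\pi_E(gu)$, with derivatives in local coordinates $u$ of $M$.
After shrinking, the span is a bundle $W(g)$ with $E(gu)\subseteq W(g)\subseteq F(g)^\perp$.
By maximality, $F=W^\perp$.
Next apply the lemma to $\pi_F(x-ru,r)$, with derivatives in $(r,u)$.
In the same way, after shrinking again, these derivatives span $E(x)^\perp$.

\emph{Rationality.}
Fix $\bar g=(\bar c,\bar r)\in\cG$ and affinely independent $u_0,\ldots,u_d\in M$.
Let $j^k$ denote the list of derivatives of order at most $k$.
By the chain rule and (P), for $g=(c,r)$ near $\bar g$,
\[
\pi_E(gu_0)=R_0\bigl(r,j^n\pi_F(g)\bigr),\qquad\pi_F(g)=R_i\bigl(r,j^n\pi_E(gu_i)\bigr)\quad(i=1,\ldots,d),
\]
with rational functions $R_i$ that have no poles at these arguments.
Differentiating the second identity and inserting it into the first expresses $\pi_E(gu_0)$ as a fixed rational function of $r$ and $j^{2n}\pi_E(gu_i)$.
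Now take $g=(y-\bar ru_0-tu_i,\ \bar r+t)$, with $y$ near $\bar gu_0$ and $t$ small.
Then $gu_i$ does not depend on $t$, while $gu_0=y+t(u_0-u_i)$.
So in coordinates with axes $u_0-u_i$, on a small box, each entry $f$ of $\pi_E$ is rational in each variable separately, with degrees at most some constant $k$.

Such a continuous $f$ is rational, by induction on the number of variables.
Write $f=f(y',t)$ and fix $2k+1$ values $t_j$.
By induction, the equations $A(t_j)=f(y',t_j)B(t_j)$ are linear over the field $\R(y')$ in the $2k+2$ coefficients of polynomials $A,B$ of degree at most $k$.
They have a nonzero solution that is polynomial in $y'$, and necessarily $B\ne0$.
For generic $y'$, write $f(y',\cdot)=A_1/B_1$ with degrees at most $k$.
Then $AB_1-A_1B$ has degree at most $2k$ and $2k+1$ zeros, so it vanishes.
Thus $fB=A$ on the box.
Shrink $\cG$ and $M$ so that $\cG M$ lies in the box and avoids the zeros of the denominators.
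The lemma follows from \eqref{eq:orth}, since $F$ generically contains $\Psi$.
\end{proof}

\subsection{Proofs of the Main Results}
\begin{proof}[Proof of Theorem~\ref{thm:main}, necessity]
Let $K$ have a duality, and take $\Phi,\Psi,X$ from Lemma~\ref{lem:borel}.

\emph{Polytopes are not strict.}
Suppose that $K$ is a polytope and the duality is strict.
Translating $K$ does not change the family of balls, so we may assume that $0$ lies in the relative interior of a facet $\Delta=H\cap\overline K$, where $H$ is a hyperplane.
Choose $c$ such that $X$ is comeager in $c+H$, and let $Y_r$ be the span of $\Phi(X\cap(c+r\Delta))$.
Then $\Psi(c,r)$ is orthogonal to $Y_r$, but not to $Y_{r'}$ for any $r'>r$.
So the subspaces $Y_r\subseteq\R^n$ increase strictly with $r$, which is impossible.

From now on, $K$ is not a polytope.

\emph{A curved component.}
By Lemma~\ref{lem:alg}, a polynomial $Q\ne0$ vanishes on $\Sigma$.
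Finitely many hyperplanes cannot cover $\Sigma$, since $\overline K$ would then be a convex union of bounded cells of their arrangement, hence a polytope.
So some open part $\Sigma_0$ of $\Sigma$ avoids the zeros of all linear factors of $Q$.
Let $P\ne0$ have least degree among the polynomials that vanish on some open part $M_0$ of $\Sigma_0$.
By minimality, $P$ is irreducible and $\nabla P$ does not vanish identically on $M_0$.
After shrinking, $M_0$ consists of regular zeros, and it is open among them by invariance of domain.
By (D), $P$ divides $Q$, so $P$ is not linear.
By (D) again, no open set of regular zeros of $P$ lies in a hyperplane.

\emph{Dividing by $P$.}
Take a polynomial hull of $\Phi$ on $U$.
Let $X'\subseteq X\cap U$ be a comeager subset of $U$ on which $\Phi=\sum_ja_jv_j$.
The $a_j$ are continuous on $X'$.
Fix an open Euclidean ball $\Omega\supset\overline K$ and an open $\cG\subseteq G$ with $\cG\Omega\subseteq U$.
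For $g=(c,r)\in\cG$, the polynomials
\[
q_{j,g}(x):=\mdot{v_j(x)}{\Psi(g)}
\]
have degree at most some constant $D$.
They are not all zero, as the product is positive on $gK$.
Let $\mu(g)$ be the largest exponent $\mu$ such that $P((x-c)/r)^\mu$ divides all of them, and let $\tilde q_{j,g}$ be the quotients.
These data are Borel in $g$.
Shrink $\cG$ so that $\mu(g)$ is generically a constant $\mu$.
For generic $g\in\cG$ and all $y$ with $gy\in X'$,
\begin{equation}\label{eq:factor}
\mdot{\Phi(gy)}{\Psi(g)}=P(y)^\mu\,\Gamma(gy,g),\qquad\Gamma(x,g):=\sum_ja_j(x)\,\tilde q_{j,g}(x).
\end{equation}

Let $M\subset\Omega$ be any relatively open set of regular zeros of $P$.
We claim that $\Gamma(gu,g)$ does not vanish generically on $\cG\times M$.
Let $v'_j(x)$ be the vector of $s$ blocks that has the monomials of degree at most $D$ in block $j$ and zeros elsewhere.
Let $\Psi'(g)$ list the coefficients of the $\tilde q_{j,g}$, and put $\Phi'=\sum_ja_jv'_j$.
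Then $\tilde q_{j,g}=\mdot{v'_j}{\Psi'(g)}$ and $\Gamma=\mdot{\Phi'}{\Psi'}$.
If the claim fails, Lemma~\ref{lem:rat} applies to $\Phi'$ and $\Psi'$ and yields a rational bundle $E'$.
Generically $\sum_ja_j(I-\pi_{E'})v'_j=0$, so $E'$ contains every $v'_j$ by the polynomial case of Lemma~\ref{lem:hull}(a).
Thus, for some $g$, all polynomials $u\mapsto\tilde q_{j,g}(gu)$ vanish on an open part of $M$.
By (D) they are divisible by $P$, contradicting the maximality of $\mu(g)$.

\emph{Signs.}
By the claim, each such $M$ contains a point $u$ for which some $g$ satisfies \eqref{eq:factor}, $gu\in X'$ and $\Gamma(gu,g)\ne0$.
For a dense set of $y$ near $u$, the product in \eqref{eq:factor} then has the sign of $\pm P(y)^\mu$, with a fixed choice of $\pm$.
For $M=M_0$, the point $u$ is a limit of points in $K$ and of points outside $\overline K$.
Hence $\mu$ is odd.
For any $M$, the product therefore takes both signs arbitrarily near $u$, which forces $u\in\Sigma$.
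As $M$ is arbitrary and $\Sigma$ is closed, all regular zeros of $P$ in $\Omega$ lie on $\Sigma$.

Now let $y\in\Omega$ be any zero of $P$.
For generic $g$ we have $gy\in X'$, so the product in \eqref{eq:factor} vanishes, since $\mu\ge1$.
Hence $y\notin K$, and $y\in\Sigma$ if the duality is strict.
The ball $\Omega$ was arbitrary, so these conclusions hold on all of $\R^d$.

We may thus assume that $P>0$ on $K$.
The zeros of $P$ outside $\overline K$ are singular.
They are common zeros of $P$ and a nonzero partial derivative, which are coprime, so they lie in an algebraic set of dimension at most $d-2$.
Such a set does not disconnect the connected open set $\R^d\setminus\overline K$.
Therefore $P$ does not change sign there.
Since $P$ takes negative values near $M_0$, we get $P\le0$ outside $K$.
So $K=\{P>0\}$, and in the strict case also $\Sigma=\{P=0\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lp}, remaining parts]
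Let $1<p<\infty$, and suppose that $K_p$ has a duality.
Restricting it to a coordinate plane and applying Theorem~\ref{thm:main}, we see that the planar $\ell_p$-ball is $\{P>0\}$ with $P$ irreducible.
The function $(1-x^p)^{1/p}$ is then algebraic and has a Puiseux expansion at $x=0^+$.
Since $1-(1-x^p)^{1/p}\sim x^p/p$, the exponent is rational, say $p=a/q$ in lowest terms.
The polynomial $P$ vanishes on the analytic curve $(t^q,(1-t^a)^{q/a})$ for $0<t<1$, hence for $|t|<1$.
If $a$ is odd, the values $t<0$ give infinitely many zeros outside the closed ball.
These are local maxima of $P$, hence singular zeros.
An irreducible polynomial in two variables has only finitely many of those, so $a$ is even.

For the strict case, $p\in\{1,\infty\}$ is excluded by Theorem~\ref{thm:main}, so let $p=a/q$ with $a$ even.
If a polynomial $Q$ vanishes on $\partial K_p$, then by (D) the irreducible polynomial $1-\sum_it_i^a$ divides $Q(t_1^q,\ldots,t_d^q)$.
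Let $x$ be a real zero of \eqref{eq:lp}, say $\sum_i\omega_i|x_i|^p=1$.
Choose $q$-th roots of unity $\zeta_i$ with $\zeta_i^a=\omega_i$, and put $t_i=\zeta_i\sqrt[q]{x_i}$ with the real root.
Then $\sum_it_i^a=1$ and $t_i^q=x_i$, so $Q(x)=0$.
Hence a strict duality exists if and only if all real zeros of $P_p$ lie on $\partial K_p$.
With $s_i=|x_i|^p\ge0$, this means that $\sum_i\omega_is_i=1$ implies $\sum_is_i=1$.

This holds for $q=1$. Otherwise let $\zeta=e^{2\pi\mathrm i/q}$.
For $q\ge5$ it fails, because $\zeta s+\bar\zeta s=1$ for $s=1/(2\cos(2\pi/q))>1/2$.
For $q=3$ and $d\ge3$ it fails, because $2+\zeta+\bar\zeta=1$.
For $q=3$ and $d=2$ it holds: real parts force $\omega_1=1$, say, and imaginary parts then force $\omega_2=1$ or $s_2=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}, lower bound]
Let $K_p$ have a linearization with $n$ features, and put $h(x)=\sum_ix_i^p$.

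\emph{Reduction to a homogeneous polynomial.}
In the proof of Theorem~\ref{thm:main}, $P$ is a scalar multiple of $1-h$, and $\mu\ge1$.
So for some $j$, the space $V=\{\mdot{v_j}\psi\mid\psi\in\R^n\}$ of polynomials contains a nonzero multiple of $r^p-h(x-c)$ for a nonmeager set of $(c,r)$.
This condition says that the linear map $(v,Q)\mapsto v-Q\cdot(r^p-h(x-c))$, for $v\in V$ and $\deg Q\le D$, is not injective.
Its minors are polynomials in $(c,r)$, so the condition holds identically, in particular at $r=0$ over the field $\R(c)$.
Clearing denominators gives a polynomial $Z(y,c)\ne0$, divisible by $h(y)$, with $Z(x-c,c)\in V$ for every $c$.

Let $e\ge p$ be the lowest degree in $y$ that occurs in $Z$.
Choose $c_0$ such that the degree $e$ part $H$ of $Z(\cdot,c_0)$ is nonzero.
Then $h$ divides $H$, and
\[
H(x-c)=\lim_{\varepsilon\to0}\varepsilon^{-e}Z\bigl(\varepsilon(x-c),\,c_0+\varepsilon c\bigr).
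\]
For fixed $\varepsilon$, the functions of $x$ on the right lie in $\{v(c_0+\varepsilon x)\mid v\in V\}$, a space of dimension at most $n$.
Rank cannot increase in a limit, so the translates of $H$ span a space of dimension at most $n$.
This space contains all partial derivatives of $H$.

\emph{The Hessian determinant of $H$ is not identically zero.}
The polynomial $h$ is squarefree.
So there is a complex zero $z$ of $h$, with all $z_i\ne0$, near which $H=L^k$ and $L=hw$, with $k\ge1$ and $w$ holomorphic and nonvanishing.
Here $L$ is locally homogeneous of degree $\lambda=e/k$, and $\lambda>1$ because $H$ is not a power of a linear form.
Euler's identity gives $\nabla^2L(x)\,x=(\lambda-1)\nabla L(x)$.

Suppose that $\nabla^2L(z)\,v=0$.
Euler's identity gives $v^T\nabla L(z)=0$, so $v^T\nabla h(z)=0$.
The product rule then gives $w\,\nabla^2h\,v=-(v^T\nabla w)\nabla h$ at $z$.
The matrix $\nabla^2h(z)$ is invertible and maps $z$ to $(p-1)\nabla h(z)$, so $v$ is a multiple of $z$.
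Since $\nabla^2L(z)\,z\ne0$, we get $v=0$.
At nearby points with $L\ne0$, the matrix determinant lemma and Euler's identity now give
\[
\det\nabla^2H=(kL^{k-1})^d\,\det\nabla^2L\cdot\Bigl(1+\frac{(k-1)\lambda}{\lambda-1}\Bigr)\ne0 .
\]

\emph{Counting derivatives.}
Choose $\xi\in\R^d$ with $\nabla^2H(\xi)$ invertible, and let $\partial_\xi$ be the derivative in direction $\xi$.
For each $l=0,\ldots,e-2$, the $d$ forms $\partial_\xi^l\partial_iH$ of degree $e-1-l$ are linearly independent.
Indeed, applying $\partial_\xi^{e-2-l}$ turns them into linear forms with coefficient matrix $(e-2)!\,\nabla^2H(\xi)$.
Together with $H$ and a nonzero constant, they give $n\ge d(e-1)+2\ge d(p-1)+2$.
\end{proof}

\end{document}
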